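\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proper}{Property}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}

\title{Global Observers with Sharp Convergence Limits for Charge State and Crossover in a Lumped Model of Disproportionation Redox Flow Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast charge state and crossover can be estimated in the augmented flow battery model of Ascencio, Smith, Howey and Monroe. The crossover flux is a positive, bounded, Lipschitz regressor multiplied by the bounded output of $l$ integrators, and the flow rate is bounded and measured. A closed-form gain makes their observer converge globally to a residual set at the turnover rate of the reservoir, with no linear matrix inequality (LMI) and no limit on how fast the regressor varies. Above an explicit threshold on the sensitivity of the flux to the reservoir charge, no causal estimator is faster in the worst case. Below it, one reset gives exact estimates in fixed time for the unperturbed model, and bounded errors under bounded perturbations. For every nondegenerate range of positive flow rates, the least such time is $(2+o(1))l$ turnovers at minimum flow as $l\to\infty$. The decay rates that the polytopic LMI approach can certify are also characterised exactly.
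\end{abstract}

\section{Introduction}
The charge state of a redox flow battery is usually inferred from its voltage, by Kalman filters or sliding mode observers built on circuit or concentration models \cite{review,Xiong,Clemente}. For disproportionation redox flow batteries (DRFBs), Ascencio et al.\ also estimate the crossover flux through the separator. Their adaptive observer \cite{ACC} has an ultimately bounded error.

The closest earlier result is \cite[Theorem~1]{source}, where the flux parameter is generated by a chain of integrators and the error is shown to be exponentially uniformly ultimately bounded (EUUB). That theorem assumes that an LMI is feasible, that the logarithmic time derivative of the regressor obeys a bound tied to the LMI solution, and that the error lies in a given ball. It does not say when the LMI is feasible, or whether the rate and the residual can be improved.

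General observer theory answers part of this. Unknown inputs can be decoupled from a state estimate \cite{Hautus} and approximated by high gain \cite{Corless}, and nested gains tolerate uncertain positive coefficients \cite{GK}. Optimal accuracy under noise is known for signal differentiation \cite{Seeber}. Kalman-like \cite{BBH}, moving horizon \cite{MM} and dead-beat \cite{KJ} observers converge arbitrarily fast, provided that the system is observable on windows of a known length. For a DRFB this is the main difficulty. With a constant regressor the model is observable at every constant positive flow, yet a varying flow can hide the charge state completely for a long time.

This paper gives three results for the model of \cite{source}, under Conditions \ref{c_sig}--\ref{c_Q} below.
\begin{itemize}
\item Theorem \ref{main} removes the three hypotheses listed above and admits measurement noise and pump stops. If the flux is less sensitive to the reservoir charge than the convective transport at minimum flow, it also replaces exponential convergence by convergence in fixed time.
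\item Theorems \ref{lower} and \ref{horizon} give matching worst-case limits for all causal estimators. They cover this threshold, the rate above it, the parameter residual and, to leading order in $l$, the time below it.
\item Theorem \ref{lmi} finds the exact range of decay rates allowed by the polytopic LMI.
\end{itemize}
The observers are assembled from the known devices just cited. The contribution lies in their guarantees over all admissible flows and in the sharp limits. The proofs borrow a weighted polynomial inequality of Mhaskar--Saff type \cite{MS}, classical quadrature arguments \cite{Szego}, and the Laguerre expansion used by Tur\'an for a Markov inequality \cite{Turan}.

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_T$ is the norm of $L^2(0,T)$. Semicolons stack vectors. The $n\times n$ matrix $N_n$ has ones on its superdiagonal and zeros elsewhere, and $e_1=[1;0;\ldots;0]$. For $\omega\in\R^l$, $\vartheta_\omega(t)=e_1^\top e^{N_lt}\omega$ is the general polynomial of degree less than $l$. The Laguerre polynomials $\Lag_n$ are orthonormal for the weight $e^{-\tau}$ on $\R^+=[0,\infty)$, and $\Lag_n^{(1)}$ are orthogonal for $\tau e^{-\tau}$. All signals are measurable.

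\section{Modeling the DRFB}
\subsection{Lumped Parameter Model}
Let $z=[SOC;SOC_{\rm cell}]$ collect the charge states of the reservoir and the half-cell. With current $I$, flow rate $Q$ and crossover flux $Q_x$, the isothermal model of \cite{ACC,source} reads
\begin{align}\label{plant}
\begin{split}
\dot z_1&=-a\,(Q_x+I/\mathcal F),\\
\dot z_2&=bc_0Q\,(z_1-z_2)-b\,(Q_x+I/\mathcal F),
\end{split}
\end{align}
where $a=1/(c_0V_{\rm res})$ and $b=1/(\epsilon c_0V_{\rm cell})$. Here $c_0$ is the initial concentration, $\epsilon$ the porosity, $\mathcal F$ Faraday's constant, and $V_{\rm res},V_{\rm cell}$ the two volumes. Put
\[
\kappa=\frac ab,\qquad p(t)=\frac{Q(t)}{V_{\rm res}},\qquad \Phi(t)=e^{-\int_0^tp}.
\]
Thus $p=ac_0Q$ is the turnover rate of the reservoir. The variable $\chi=z_1-\kappa z_2$ satisfies an equation free of the flux:
\begin{equation}\label{chi}
\dot\chi=-p\,\big(\chi-(1-\kappa)z_2\big).
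\end{equation}

\subsection{Augmented Model for the Crossover Flux}
The flux, and the output obtained by inverting the voltage map, are
\begin{align}\label{flux}
\begin{split}
Q_x&=\Psi(t,z)\theta+\varepsilon,\qquad \theta=\omega_1,\\
\dot\omega&=N_l\omega+u,\qquad\quad\ \ y=z_2+v.
\end{split}
\end{align}
The regressor $\Psi$ is known, and its time argument accounts for any measured variables. The positive integrator gains of \cite{source} have been scaled to one. That model has $u=0$ and $v=0$. For $x=[z;\omega]$ the system matrices are
\[
A_e(\psi,Q)=\begin{pmatrix}0&0&-a\psi e_1^\top\\ bc_0Q&-bc_0Q&-b\psi e_1^\top\\ \bm 0&\bm 0&N_l\end{pmatrix},
\]
$B_e=-[a;b;\bm 0]/\mathcal F$ and $C_e=[0,1,\bm 0]$.

Trajectories are considered on an operating interval $[0,t_f)$ with $t_f\le\infty$, and no constant below depends on $t_f$. Finite intervals matter because, when $u=0$, a parameter that is bounded on all of $\R^+$ is constant.

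\begin{cond}\label{c_sig}
The current is measured and locally bounded. Moreover $|\theta|\le\gamma_\theta$ with $\gamma_\theta>0$, $|\varepsilon|\le\bar\varepsilon$, $\|u\|\le\bar u$ and $|v|\le\bar v$. Write $\bar d=\bar\varepsilon+\bar u+\bar v$.
\end{cond}

\begin{cond}\label{c_psi}
The regressor is measurable in $t$, takes values in $[\psi_m,\psi_M]$ with $\psi_m>0$, and for all $z,z'\in\R^2$ satisfies
\[
|\Psi(t,z)-\Psi(t,z')|\le L_1|z_1-z_1'|+L_2|z_2-z_2'|.
\]
Write $\gamma_i=\gamma_\theta L_i$.
\end{cond}

\begin{cond}\label{c_Q}
The flow is measured and $0\le Q_m\le Q(t)\le Q_M$, with $Q_M>0$. Write $p_m=Q_m/V_{\rm res}$ and $p_M=Q_M/V_{\rm res}$.
\end{cond}

These bounds are among the standing assumptions of \cite{source}, where also $Q_m>0$. A negative regressor is handled by changing the sign of $\theta$. A regressor given only on $[0,1]^2$ is extended by projecting its argument.

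\section{Observer Design}
\subsection{State Observer}
The observer has the structure used in \cite{source}:
\begin{equation}\label{obs}
\dot{\hat x}=A_e(\hat\Psi,Q)\hat x+B_eI+H_t\tilde y,
\end{equation}
with $\hat\Psi=\Psi(t,\hat z)$ and $\tilde y=y-C_e\hat x$. Let $g=[1;g_1;\ldots;g_{l-1}]$ list the coefficients of $(s+2p_M)^{l-1}$ by decreasing degree. For a scalar $k\ge1$, the proposed gain is
\begin{equation}\label{gain}
H_t=\big[\,\kappa k^2+(1-\kappa)p(t);\ \ k^2;\ \ -(k^3/b)\,g\,\big].
\end{equation}
The right side of \eqref{obs} is locally Lipschitz in $\hat x$ and has linear growth, so solutions are unique and exist on $[0,t_f)$.

The observer may be reset at a time $T$ from the data stored on $[0,T]$. For $\pi=[\mu;c;\omega^0]\in\R^{l+2}$, let $\chi^c$ solve \eqref{chi} with $y$ in place of $z_2$ and $\chi^c(0)=c$. Put $z^c=[\chi^c+\kappa y;\,y]$ and
\[
Y_\pi(t)=\mu+b\!\int_0^t\!\Big[c_0Q(z_1^c-y)-\Psi(\tau,z^c)\vartheta_{\omega^0}-\frac I{\mathcal F}\Big]d\tau .
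\]
The reset is
\begin{equation}\label{reset}
\hat x(T)=[z^c(T);\,e^{N_lT}\omega^0],\quad \pi\in\arg\min\|y-Y_\pi\|_T .
\end{equation}
For fixed $c$ this is linear least squares, so only a scalar search remains. If $L_1=0$, the whole problem is linear least squares. The window must exceed the following horizon.

\begin{defn}\label{blind}
A length $T>0$ is \emph{blind} if there are signals $Q\in[Q_m,Q_M]$, $\psi\in[\psi_m,\psi_M]$, $\delta\in[-\gamma_1,\gamma_1]$ and a polynomial $\vartheta$ of degree less than $l$ such that
\begin{equation}\label{eblind}
\psi\vartheta=(c_0Q-\delta)\Phi\quad\text{a.e. on }[0,T].
\end{equation}
The supremum of the blind lengths is $T_*$. The supremum with $\delta=0$ and $\psi$ constant is $T_c\le T_*$. An empty supremum is zero.
\end{defn}

\subsection{Estimation Error}
\begin{proper}\label{secant}
If $|\theta|\le\gamma_\theta$, then for all $z,z'\in\R^2$ and $\theta'\in\R$,
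\begin{align*}
\Psi(t,z)\theta-\Psi(t,z')\theta'={}&\Psi(t,z')(\theta-\theta')\\
&+\delta_1(z_1-z_1')+\delta_2(z_2-z_2')
\end{align*}
with $|\delta_i|\le\gamma_i$. Along measurable signals, the $\delta_i$ can be chosen measurable.
\end{proper}
To see this, change one coordinate of $z$ at a time. Take $\delta_i$ to be $\theta$ times the difference quotient, or zero if $z_i=z_i'$.

Let $\tilde x=x-\hat x$ and $\tilde x_0=\tilde x(0)$. Apply Property \ref{secant} with $(z',\theta')=(\hat z,\hat\theta)$, and define
\begin{gather*}
w=\tilde z_1-\kappa\tilde z_2,\qquad \zeta=k\tilde z_2/b,\qquad \phi=\tilde\theta+\zeta,\\
\eta_i=\tilde\omega_{i+1}-g_i\tilde\theta\quad(1\le i<l),\qquad \eta_l=g_l=0,\\
\rho=c_0Q(\tilde z_1-\tilde z_2)-\delta_1\tilde z_1-\delta_2\tilde z_2 .
\end{gather*}
Subtracting \eqref{obs}--\eqref{gain} from \eqref{plant}--\eqref{flux} gives
\begin{align}
\dot w&=-pw-(1-\kappa)pv,\label{ew}\\
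\dot\zeta&=-k^2\zeta+k\big(\rho-\hat\Psi(\phi-\zeta)-\varepsilon\big)-k^3v/b,\label{ez}\\
\dot\phi&=-k\hat\Psi\phi+k(\rho+\hat\Psi\zeta-\varepsilon)\nonumber\\
&\qquad+\eta_1+g_1(\phi-\zeta)+u_1,\label{ep}\\
\dot\eta_i&=\eta_{i+1}-g_i\eta_1+(g_{i+1}-g_1g_i)(\phi-\zeta)\nonumber\\
&\qquad+u_{i+1}-g_iu_1\qquad(1\le i<l).\label{ee}
\end{align}
No derivative of $\hat\Psi$ or $Q$ appears.

\subsection{Stability and Convergence}
From here on, $C$ denotes a constant that may change between lines. It depends only on $a,b,c_0,l,\psi_m,\psi_M,\gamma_1,\gamma_2,Q_M$ and, when a window is used, on $Q_m$ and $T$. The symbol $O(r)$ denotes a quantity bounded in norm by $Cr$.

\begin{lem}\label{upper}
Let $\gamma_1<c_0Q_m$ and $n=\max\{l-1,1\}$. Define $\alpha\ge0$ by
\[
n(\sinh\alpha-\alpha)=\ln K,\qquad K=\frac{\psi_M(c_0Q_M+\gamma_1)}{\psi_m(c_0Q_m-\gamma_1)}.
\]
Then $T_*\le n(1+\cosh\alpha)/p_m$.
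\end{lem}
\begin{proof}
Let $T$ be blind. By \eqref{eblind} and continuity,
\[
\frac{c_0Q_m-\gamma_1}{\psi_M}\,\Phi\le\vartheta\le\frac{c_0Q_M+\gamma_1}{\psi_m}\,\Phi\quad\text{on }[0,T].
\]
Hence $0<e^{p_mt}\vartheta(t)\le K\vartheta(0)$. With $X=p_mT$ and $R(\tau)=\vartheta(T-\tau/p_m)$, this becomes
\begin{equation}\label{wt}
0<e^{-\tau}R(\tau)\le Ke^{-X}R(X),\qquad 0\le\tau\le X.
\end{equation}
If $X\le2n$, the claim holds. Otherwise write $X=n(1+\cosh\alpha')$ with $\alpha'>0$. Since $\deg R\le n$, the function
\[
F(s)=s^ne^{-n(1+s)}R\big(n+n(s+s^{-1})/2\big)
\]
is entire. On $|s|=1$ its modulus is $e^{-\tau}R(\tau)$, where $\tau=n(1+\operatorname{Re}s)\in[0,2n]$. Also
\[
F(e^{-\alpha'})=e^{n(\sinh\alpha'-\alpha')}e^{-X}R(X).
\]
The maximum principle and \eqref{wt} give $n(\sinh\alpha'-\alpha')\le\ln K$. Therefore $\alpha'\le\alpha$.
\end{proof}

\begin{lem}\label{uo}
Let $T>T_*$. For all signals $Q,\psi,\delta$ with the ranges in Definition \ref{blind}, and all $\pi=[\mu;c;\omega^0]$, the function
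\[
\mathcal Y_\pi(t)=\mu+b\int_0^t\big[(c_0Q-\delta)\Phi\,c-\psi\vartheta_{\omega^0}\big]d\tau
\]
satisfies $\|\pi\|\le C\|\mathcal Y_\pi\|_T$.
\end{lem}
\begin{proof}
Otherwise there are unit vectors $\pi_j$ and signals $Q_j,\psi_j,\delta_j$ for which the norms $\|\mathcal Y_{\pi_j}\|_T$ tend to zero. Along a subsequence, $\pi_j$ tends to a unit vector $\pi$, and the signals converge weak-$*$ in $L^\infty$ to signals with the same ranges.

The functions $\Phi_j$ are uniformly Lipschitz and converge pointwise to the function $\Phi$ of the limit flow, so they converge uniformly. Thus $\mathcal Y_{\pi_j}$ converges pointwise and boundedly to the function $\mathcal Y_\pi$ of the limit signals, which must vanish identically. It follows that $\mu=0$ and $\psi\vartheta_{\omega^0}=c(c_0Q-\delta)\Phi$ a.e. If $c=0$, then $\omega^0=0$ and $\pi=0$. If $c\ne0$, then $T$ is blind. Both are contradictions.
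\end{proof}

\begin{thm}\label{main}
Let Conditions \ref{c_sig}--\ref{c_Q} hold.

(a) There is $k_0$, depending on the same data as $C$, such that for every $k\ge k_0$ and every initial estimate, the observer \eqref{obs}--\eqref{gain} satisfies
\begin{align}\label{bounds}
\begin{split}
\|\tilde z(t)\|&\le C\Big(\Phi(t)\|\tilde x_0\|+\frac{\bar\varepsilon}{k^2}+\frac{\bar u}{k^3}+\bar v\Big),\\
|\tilde\theta(t)|&\le\frac{\bar\varepsilon}{\psi_m}+C\Big(k\Phi(t)\|\tilde x_0\|+\frac{\bar\varepsilon+\bar u}{k}+k\bar v\Big),\\
\|\tilde\omega(t)\|&\le C\big(k\Phi(t)\|\tilde x_0\|+\bar\varepsilon+\bar u+k\bar v\big).
\end{split}
\end{align}
In particular, if $Q_m>0$ the error is globally EUUB with rate $p_m$.

(b) If $\gamma_1<c_0Q_m$, then $T_*<\infty$. For any $T>T_*$, the observer of (a) with the reset \eqref{reset} satisfies \eqref{bounds} for $t\ge T$, with $\Phi(t)\|\tilde x_0\|$ replaced by $\bar d\,\Phi(t)/\Phi(T)$. In particular, $\tilde x(t)=0$ for all $t\ge T$ when $\bar d=0$.

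(c) Let $L_1=0$, $Q_m>0$ and $T>T_*$. Let $\nu\ge1+\max\|A_e(\psi,Q)\|$, the maximum being over the ranges of $\psi$ and $Q$. In \eqref{obs}, evaluate $\Psi$ at $z_2=y$, make no reset, and use $H_t=S^{-1}C_e^\top$, where
\[
\dot S=-2\nu S-A_e^\top S-SA_e+C_e^\top C_e,\qquad S(0)=\bm I.
\]
Then, with $C$ independent of $\nu$,
\[
\|\tilde x(t)\|\le Ce^{-\nu(t-T)}\|\tilde x_0\|+Ce^{\nu T}\bar d .
\]
\end{thm}

\begin{proof}
(a) Fix the signals $\hat\Psi,\delta_1,\delta_2$ produced by the actual solution. System \eqref{ew}--\eqref{ee} is then linear, and its solution is the sum of a free response and a forced response from zero. Use the weight $m=\Phi$ for the former and $m=1$ for the latter. For $t_1<t_f$, put
\[
[f]=\sup_{0\le t\le t_1}\|f(t)\|/m(t),
\]
which is finite for each error variable. The estimates below apply to either response, with the data absent from that response set to zero.

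Both weights satisfy $m(\tau)\le e^{p_M(t-\tau)}m(t)$ for $\tau\le t$. If $\dot f=-h(t)f+r$ and $h\ge h_0>p_M$, variation of constants therefore gives
\begin{equation}\label{scalar}
[f]\le|f(0)|+[r]/(h_0-p_M).
\end{equation}
Let $e=\|\tilde x_0\|+\bar v$. From \eqref{ew} and $\int_0^tp(\tau)\Phi(t)/\Phi(\tau)\,d\tau\le1$,
\[
[w]\le Ce,\qquad [\rho]\le C(e+[\zeta]/k).
\]
For $l\ge2$, the matrix acting on $\eta$ in \eqref{ee} has characteristic polynomial $(s+2p_M)^{l-1}$. Its exponential is $O(e^{-3p_Mt/2})$, so
\[
[\eta]\le C(e+[\phi]+[\zeta]+\bar u).
\]
For $l=1$ this is trivial.

Take $k$ with $\min\{k^2,k\psi_m\}\ge2p_M$, and note that $|\zeta(0)|+|\phi(0)|\le Cke$. Applying \eqref{scalar} to \eqref{ez} and \eqref{ep} yields
\begin{align*}
[\zeta]&\le Cke+\frac Ck\big([\phi]+[\zeta]+\bar\varepsilon\big),\\
[\phi]&\le\frac{\bar\varepsilon}{\psi_m}+Cke+C[\zeta]+\frac Ck\big([\phi]+\bar\varepsilon+\bar u\big).
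\end{align*}
For large $k$, absorb $[\zeta]$ in the first inequality, substitute the result in the second, and absorb $[\phi]$. This gives
\begin{align*}
[\phi]&\le\bar\varepsilon/\psi_m+C\big(ke+(\bar\varepsilon+\bar u)/k\big),\\
[\zeta]&\le C\big(ke+\bar\varepsilon/k+\bar u/k^2\big).
\end{align*}
Now $\tilde z_2=b\zeta/k$, $\tilde z_1=w+\kappa\tilde z_2$, $\tilde\theta=\phi-\zeta$ and $\tilde\omega_{i+1}=\eta_i+g_i\tilde\theta$. Adding the two responses proves \eqref{bounds}.

(b) Lemma \ref{upper} gives $T_*<\infty$. Let $\pi^\circ=[z_2(0);\chi(0);\omega(0)]$, and for any $\pi$ write $\pi^\circ-\pi=[\tilde\mu;\tilde c;\tilde\omega^0]$. By \eqref{chi} and \eqref{flux}, on $[0,T]$,
\begin{gather*}
z_1-z_1^c=\tilde c\,\Phi+O(\bar v),\qquad z_2-z_2^c=-v,\\
\theta-\vartheta_{\omega^0}=\vartheta_{\tilde\omega^0}+O(\bar u).
\end{gather*}
Integrate the equation for $z_2$ and apply Property \ref{secant} with $(z',\theta')=(z^c,\vartheta_{\omega^0})$. Uniformly in $\pi$,
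\[
y-Y_\pi=\mathcal Y_{\pi^\circ-\pi}+O(\bar d),
\]
where $\mathcal Y$ is formed with $\psi=\Psi(\cdot,z^c)$ and $\delta=\delta_1$. These signals depend on $\pi$, but the constant in Lemma \ref{uo} does not. Hence
\[
\|\pi^\circ-\pi\|\le C\big(\|y-Y_\pi\|_T+\bar d\big),\qquad \|y-Y_{\pi^\circ}\|_T\le C\bar d .
\]
The cost is thus coercive as well as continuous. Minimisers exist, and each lies within $C\bar d$ of $\pi^\circ$. So $\|\tilde x(T)\|\le C\bar d$ after the reset, and (a) applies from time $T$.

(c) Write $A_e(t)$ for the matrix used by the observer and $U(\tau,t)$ for its transition matrix. Consider any solution $x=[z;\omega]$ of $\dot x=A_e(t)x$ on a window of length $T$, shifted to $[0,T]$. By \eqref{chi}, $\chi=\chi(0)\Phi+O(\|z_2\|_T)$. Therefore $z_2=\mathcal Y_\pi+O(\|z_2\|_T)$, with $\delta=0$ and $\pi=[z_2(0);\chi(0);\omega(0)]$. Lemma \ref{uo} and the boundedness of $A_e$ give
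\begin{equation}\label{gram}
\|x(T)\|\le C\|C_ex\|_T .
\end{equation}
The solution of the gain equation is
\begin{align*}
S(t)={}&e^{-2\nu t}U(0,t)^\top U(0,t)\\
&+\int_0^te^{-2\nu(t-\tau)}U(\tau,t)^\top C_e^\top C_eU(\tau,t)\,d\tau .
\end{align*}
The choice of $\nu$ gives $S\preceq\bm I$. Also $S\succeq C^{-1}e^{-2\nu T}\bm I$, by the first term when $t\le T$ and by \eqref{gram} when $t\ge T$.

The error obeys $\dot{\tilde x}=(A_e-H_tC_e)\tilde x-H_tv+r$ with $\|r\|\le C\bar d$. For $V=\tilde x^\top S\tilde x$,
\begin{align*}
\dot V&=-2\nu V-(C_e\tilde x)^2-2vC_e\tilde x+2\tilde x^\top Sr\\
&\le-2\nu V+v^2+2\sqrt V\|r\|.
\end{align*}
The free response has $V\le e^{-2\nu t}\|\tilde x_0\|^2$. Since $\nu\ge1$, the forced response has $V\le C\bar d^{\,2}$. The lower bound on $S$ completes the proof.
\end{proof}

By Property \ref{secant}, the flux estimate $\hat\Psi\hat\theta$ in (a) and (b) has error at most $\psi_M|\tilde\theta|+(\gamma_1+\gamma_2)\|\tilde z\|+\bar\varepsilon$. Without noise, increasing $k$ drives the residual of the charge states to zero and that of the parameter to at most $\bar\varepsilon/\psi_m$. With noise, the term $k\bar v$ limits the useful size of $k$.

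\subsection{Limits of Convergence}
An \emph{estimator} is any causal map from the data $(y,Q,I)$ to estimates. It may depend on $\Psi$. Two trajectories with the same data receive the same estimate, so on one of them the error is at least half their distance.

\begin{thm}\label{lower}
In each case below there are a regressor and two trajectories with the same data that satisfy Conditions \ref{c_sig}--\ref{c_Q}, with $u=0$, $v=0$ and $z\in(0,1)^2$.

(a) Let $\psi_m<\psi_M$, and fix an admissible flow with $c_0Q(t)\le\gamma_1$ for all $t$. The trajectories have $\varepsilon=0$, and their values of $z_1$ differ by a fixed positive multiple of $\Phi(t)$ on $\R^+$. Thus, if $\gamma_1\ge c_0Q_m$, no estimator has error $o(e^{-p_mt})$ throughout the class.

(b) Let $\bar\varepsilon\le\psi_m\gamma_\theta$. The values of $\theta$ differ by $2\bar\varepsilon/\psi_m$ on $\R^+$. Thus no estimator guarantees a parameter residual below $\bar\varepsilon/\psi_m$.

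(c) Let $T<T_c$, or let $L_1=0$ and $T<T_*$. For a suitable flow and some $t_f>T$, the trajectories have $\varepsilon=0$ and different values of $z_1(T)$. Thus no estimator is always exact at time $T$.
\end{thm}
\begin{proof}
Take $z_2\equiv\frac12$ and $z_1=\frac12+h\Phi$ with $|h|$ small. This solves \eqref{plant} whenever
\begin{equation}\label{hide}
Q_x+I/\mathcal F=hc_0Q\Phi .
\end{equation}

(a) Let $\psi_0=(\psi_m+\psi_M)/2$. Let $\Psi$ be $\psi_0+c_0Q(t)(z_1-\frac12)/\gamma_\theta$, saturated to $[\psi_m,\psi_M]$. Its Lipschitz constant in $z_1$ is at most $L_1$. With $\theta\equiv\gamma_\theta$ and $I=-\mathcal F\psi_0\gamma_\theta$, equation \eqref{hide} holds for all small $h$. For the last assertion take $Q\equiv Q_m$.

(b) Take $h=0$, $I=0$, $\Psi\equiv\psi_m$, $\theta\equiv\pm\bar\varepsilon/\psi_m$ and $\varepsilon\equiv\mp\bar\varepsilon$.

(c) Choose a blind length $t_f>T$ with $\delta=0$, and its $Q,\psi,\vartheta$. Put $\Psi=\psi(t)$, $\theta=\gamma_\theta/2+h\vartheta$ and $I=-\mathcal F\psi\gamma_\theta/2$. Then \eqref{hide} follows from \eqref{eblind}, and $|\theta|\le\gamma_\theta$ for all small $h$.
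\end{proof}

Let $\gamma_1<c_0Q_m$. By Theorems \ref{main}(b) and \ref{lower}(c), the infimum of the times at which exact estimation can be guaranteed lies in $[T_c,T_*]$. It equals $T_*$ when $L_1=0$. The lower bound $T_c$ also holds for each individual regressor that depends on $z_2$ alone, because $z_2$ is constant in the construction.

For a single positive flow rate, $T_c=0$. The next theorem shows that any flow range, however narrow, produces the same leading horizon for large $l$.

\begin{thm}\label{horizon}
Let $0<Q_m<Q_M$.

(a) Let $r_l$ be the largest zero of $\Lag_n$ if $l=2n-1$, and of $\Lag_n^{(1)}$ if $l=2n$. Then $T_c\le r_l/p_m$, and $T_c\to r_l/p_m$ as $Q_M\to\infty$.

(b) Let $\gamma_1<c_0Q_m$. As $l\to\infty$ with the other data fixed, both $T_c$ and $T_*$ are
\[
(2+o(1))\,l\,V_{\rm res}/Q_m .
\]
\end{thm}
\begin{proof}
For constant $\psi$ and $\delta=0$, equation \eqref{eblind} reads $\dot\Phi=-a\psi\vartheta$. It says that $\Phi$ is a polynomial of degree at most $l$ on $[0,T]$. Put $W(\tau)=\Phi(T-\tau/p_m)$. Then $p_mT_c$ is the supremum of those $X$ for which a polynomial $W$ of degree at most $l$ satisfies
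\begin{equation}\label{logder}
W>0,\qquad 1\le W'/W\le Q_M/Q_m\qquad\text{on }[0,X].
\end{equation}
Conversely, each such $W$ defines an admissible flow through its logarithmic derivative.

(a) For the weight $e^{-\tau}$, use Gauss quadrature if $l$ is odd, and Gauss--Radau quadrature with a node at $0$ if $l$ is even. The rule has positive weights, is exact up to degree $l$, and has largest node $r_l$ \cite{Szego}. Under \eqref{logder}, $R=W'-W$ is nonnegative on $[0,X]$, whereas
\[
\int_0^\infty e^{-\tau}R\,d\tau=-W(0)<0 .
\]
So $R$ is negative at some node, and $X<r_l$.

Now let $0<X<r_l$. Let $\tau_1,\ldots,\tau_{n-1}$ be the positive nodes other than $r_l$, and put
\[
R(\tau)=(X-\tau)\,\tau^{\,l-2n+1}\prod_{i=1}^{n-1}(\tau-\tau_i)^2 .
\]
This polynomial has degree $l$, and the quadrature gives $\int_0^\infty e^{-\tau}R\,d\tau<0$. The polynomial $W(\tau)=-e^\tau\int_\tau^\infty e^{-s}R(s)\,ds$ has $W(0)>0$ and $W'-W=R\ge0$ on $[0,X]$. It therefore satisfies \eqref{logder} once $Q_M$ is large enough.

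(b) In Lemma \ref{upper}, $\alpha\to0$ as $l\to\infty$. Hence $p_mT_*\le(2+o(1))l$, and it remains to bound $T_c$ from below.

Put $m=\lfloor\sqrt l\rfloor$ and $n=\lfloor(l-m+1)/2\rfloor$, and let $r$ be the largest zero of $\Lag_n$. It is classical that $r/n\to4$, and that the Gauss weight at $r$ is $1/(r\Lag_n'(r)^2)$ \cite[Chs.~VI and XV]{Szego}. By the weight formula,
\[
f_1(\tau)=r\,e^{-\tau}\Big(\frac{\Lag_n(\tau)}{\tau-r}\Big)^2
\]
is a probability density on $\R^+$. Orthonormality gives $\int(\tau-r)f_1\,d\tau=0$ and $\int(\tau-r)^2f_1\,d\tau=r$.

Let $f$ be the convolution of $f_1$ with the density $\tau^me^{-\tau}/m!$. Its mean and variance both equal $M=r+m+1$. By Stirling's inequality,
\[
f\le m^me^{-m}/m!\le(2\pi m)^{-1/2}.
\]
Let $G(\tau)=\int_\tau^\infty f$. Both $e^\tau f$ and $W_0=e^\tau G$ are polynomials of degree $2n+m-1\le l$. Cantelli's inequality gives $G\ge\frac12$ on $[0,M-\sqrt M]$. On that interval,
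\[
1-m^{-1/2}\le W_0'/W_0=1-f/G\le1 .
\]
For large $l$, the polynomial $W(\tau)=W_0(\tau/(1-m^{-1/2}))$ therefore satisfies \eqref{logder} with
\[
X=(1-m^{-1/2})(M-\sqrt M)=(2+o(1))\,l .\qedhere
\]
\end{proof}

Problem \eqref{logder} asks for a logarithmic derivative of a polynomial that stays close to a constant. Best approximations of this kind were studied in \cite{DK,Komarov}. For a unit constant, \cite{Komarov} treats intervals shorter than $l/4$, while Theorem \ref{horizon} concerns the longest possible intervals.

\subsection{Exact Range of the Polytopic Design}
The design of \cite{source} uses $\mathcal A(Q)=A_e(\varrho,Q)$ for a constant $\varrho>0$. Consider the inequalities
\begin{equation}\label{elmi}
\mathcal A^\top P+P\mathcal A-C_e^\top Z^\top-ZC_e+2\nu P\prec0,\qquad P\succ0,
\end{equation}
at $Q=Q_m$ and $Q=Q_M$, with common $P$ and $Z$. In the notation of \cite[Theorem~1]{source}, the LMI there implies \eqref{elmi} for every $\nu<c_W/(2c_M)$, and the decay exponent it certifies is at most $c_W/(2c_M)$. That exponent thus cannot exceed the supremum $\nu_l$ of the values $\nu$ for which \eqref{elmi} is feasible.

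\begin{thm}\label{lmi}
Let $0<Q_m<Q_M$ and $\nu>0$, and put
\[
\sigma=\frac\nu{p_m}+\frac\nu{p_M}-1,\qquad D=\frac\nu{p_m}-\frac\nu{p_M}.
\]
Then \eqref{elmi} is feasible if and only if
\begin{equation}\label{test}
D\,\big\|(\bm I+\sigma N_l)^{-1}\big\|<1 .
\end{equation}
Moreover $p_m<\nu_l\le\nu_1=p_mp_M/(p_M-p_m)$, and $\nu_l\to p_m$ as $l\to\infty$.
\end{thm}
\begin{proof}
Use the coordinates $\xi=[z_1;-a\varrho\,\omega]$ and $z_2$. With $N=N_{l+1}$ and $c_p=[p,1,0,\ldots,0]$, the system $\dot x=\mathcal Ax$ becomes
\[
\dot\xi=N\xi,\qquad \kappa\dot z_2=c_p\xi-pz_2 .
\]
The terms of \eqref{elmi} containing $Z$ vanish on $z_2=0$. Conversely, negativity on that subspace suffices, by taking $Z$ to be a large multiple of $C_e^\top$. The diagonal entry of $P$ for $z_2$ may be taken as large as needed. So feasibility means that there are $P_1\succ0$ and a vector $h$ such that
\begin{equation}\label{red}
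F(\xi)+(h^\top\xi)(c_p\xi)<0,\qquad F(\xi)=2\xi^\top P_1(N+\nu\bm I)\xi,
\end{equation}
for $\xi\ne0$ and $p=p_m,p_M$. Define
\[
G(\xi)=(c_{p_m}\xi)(c_{p_M}\xi),\quad \xi^\top\Xi\xi=\int_{-\infty}^0\!e^{2\nu t}G(e^{Nt}\xi)\,dt,
\]
with $\Xi$ symmetric. The first step is to show that \eqref{red} is solvable exactly when $\Xi\succ0$.

Suppose that \eqref{red} holds. By convexity it holds for all $p\in[p_m,p_M]$. If $\xi\ne0$ and $G(\xi)\le0$, then $c_p\xi=0$ for one such $p$, so $F(\xi)<0$. Since $G$ takes negative values, the strict S-lemma \cite[Sec.~2.6.3]{Boyd} gives $\lambda\ge0$ with $F<\lambda G$ away from zero. Integrating along $e^{Nt}\xi$ with weight $e^{2\nu t}$ gives $0\prec P_1\prec\lambda\Xi$.

Suppose that $\Xi\succ0$. Define $\Xi_0$ like $\Xi$, with $\|\cdot\|^2$ in place of $G$. For small $\beta>0$, the matrix $P_1=\Xi-\beta\Xi_0$ is positive definite and $F=G-\beta\|\xi\|^2$. With $h^\top=-c_{p_m}-c_{p_M}$, the left side of \eqref{red} equals $-\beta\|\xi\|^2-(c_p\xi)^2$ at both vertices.

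The second step evaluates $\Xi$. The first component $f(t)$ of $e^{Nt}\xi$ is an arbitrary polynomial of degree at most $l$, and $c_pe^{Nt}\xi=\dot f+pf$. Write
\[
f(t)=\sum_{j=0}^lf_j\,(\Lag_j-\Lag_{j-1})(-2\nu t),
\]
with $\Lag_{-1}=0$ and $f_{l+1}=0$. The identity $(\Lag_j-\Lag_{j-1})'=-\Lag_{j-1}$ gives
\[
\dot f+pf=p\sum_{j=0}^l\big(f_j+(2\nu/p-1)f_{j+1}\big)\Lag_j(-2\nu t).
\]
At the two vertices, $2\nu/p-1=\sigma\pm D$. With $\bm f=[f_1;\ldots;f_l]$, orthonormality yields
\[
\frac{2\nu\,\xi^\top\Xi\xi}{p_mp_M}=(f_0+\sigma f_1)^2+\|(\bm I+\sigma N_l)\bm f\|^2-D^2\|\bm f\|^2 .
\]
This form is positive definite exactly when \eqref{test} holds.

At $\nu=p_m$, one has $\sigma\in(0,1)$ and $D=1-\sigma$. The finite geometric series bounds the left side of \eqref{test} by $1-\sigma^l<1$, so $\nu_l>p_m$ by continuity. The norm in \eqref{test} is at least one, with equality for $l=1$. This gives the value of $\nu_1$ and the bound $\nu_l\le\nu_1$.

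Finally, for $p_m<\nu<p_M$,
\[
D^2-(1-\sigma)^2=4(\nu/p_m-1)(1-\nu/p_M)>0 .
\]
The vector with $f_j=(-1)^j$ gives
\[
\|(\bm I+\sigma N_l)\bm f\|^2=(l-1)(1-\sigma)^2+1<lD^2
\]
for large $l$. Then $\nu$ is infeasible, and so is every larger rate. Hence $\nu_l\to p_m$.
\end{proof}

\section{Results for the Laboratory Prototype}
No new experiment is reported. The bounds are evaluated for the design data of \cite{source}: $V_{\rm res}=17.6$ mL, a nominal flow of $9$ mL/min, $Q_m=2.25$ mL/min, $Q_M=18$ mL/min, $l=3$, and $\Psi=(1+z_2)/2$ on $[0,1]$. Here $L_1=0$ and $K=16$.

Test \eqref{test} holds at $\nu=1.02p_m$ and fails at $\nu=1.03p_m$. No solution of the polytopic LMI can therefore certify a rate above $0.132$ min$^{-1}$. The gain \eqref{gain} with $k\ge k_0$ guarantees $p_m\approx0.128$ min$^{-1}$ for all admissible flows, and about $0.511$ min$^{-1}$ at the nominal flow. The dynamic gain of Theorem \ref{main}(c) guarantees any prescribed rate.

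Lemma \ref{upper} gives $\alpha<1.91$ and $T_*<70$ min. A reset at $70$ min thus recovers the unperturbed state exactly under every admissible flow. In the other direction, $\Phi=(1-p_mt/3)^3$ corresponds to an admissible flow until $p_mt=21/8$. Hence no estimator can guarantee exactness within $20$ min.

\section{Concluding Remarks}
Under Conditions \ref{c_sig}--\ref{c_Q} with $Q_m>0$, the augmented DRFB observer can always be made globally EUUB by a closed-form gain. For $\psi_m<\psi_M$, the best worst-case speed changes at $\gamma_1=c_0Q_m$. At or above this value it is the turnover rate $Q_m/V_{\rm res}$. Below it, the unperturbed state can be recovered in fixed time. When $Q_m<Q_M$ and $l$ is large, that time is about two turnovers per integrator in the flux model.

Some questions remain. For fixed $l$ and $0<\gamma_1<c_0Q_m$, the least time has only been located in $[T_c,T_*]$. The constant in Lemma \ref{uo} comes from compactness, and the noise gains are not claimed to be optimal. When $L_1>0$, the reset also needs stored data.

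\end{document}
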